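# Gradient Descent Suffices for Non-Stationary Representation Learning in Sequential Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an agent must be designed for representation learning in order to perform it. The agent plays $S$ linear bandit tasks of dimension $d$ in sequence, each for $N$ rounds. The tasks come from $m$ successive environments, each with its own $r$-dimensional representation. We analyze greedy Q-learning with a wide two-layer linear network, trained by stochastic gradient descent with a constant step size, weight decay, and a small weight perturbation. The update has no probing actions, subspace estimator, change detector, or restart, and it does not use $r$. For Gaussian action features and tasks of comparable norm, we prove that its regret is $\tilde O(S\sqrt{rN}+\sqrt{mr(d+N)SN})$. This is minimax optimal up to logarithms when $N=O(d+S/m)$. The tasks need not be diverse, the representations need not be separated, and both may be chosen by an adversary who sees the weights. In contrast, a one-layer network has linear regret for $N\le d$, however it is tuned.

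## 1 INTRODUCTION

People who work through related problems get faster at them, and they recover when the relation between the problems changes. Qin, Menara, Oymak, Ching and Pasqualetti [1] modeled this ability by a sequence of linear bandits whose shared low-dimensional representation changes at unknown times. Their motivation was the Wisconsin Card Sorting Task (WCST), on which people do well and on which their tabular and deep Q-learning agents stayed close to chance. They concluded that such learners lack both abstraction and flexibility. Their algorithm supplies the first by singular value decomposition, and the second by probing actions and restarts.

This leaves open whether the failure is inherent to gradient-trained value functions. There are reasons to suspect that it is. A network with a single output overwrites one task with the next, and its loss never refers to earlier tasks. If tasks last fewer than $d$ rounds, none of them can be learned alone, so there are no solved tasks from which to extract a subspace. The training dynamics are also nonconvex and never settle.

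This paper shows that, for linear networks, the failure is not inherent. If the output layer forgets quickly and the hidden layer forgets slowly, online gradient descent learns, transfers, and replaces representations at a nearly optimal rate.

**Related Work.** For finitely many actions with random features, Yang et al. [2] obtained the minimax regret $\tilde\Theta(S\sqrt{rN}+\sqrt{drSN})$ when all tasks share one representation and are played concurrently. Cella et al. [3] used trace-norm regularization to dispense with knowledge of $r$. For sequential tasks on an ellipsoid, [1] assumes diverse tasks and separated representations. Duong et al. [4, 5] removed diversity for a fixed representation, at the cost of a term of order $d(SN)^{2/3}$. Khosravi and Huo [6] track a changing subspace with probes. Each of these algorithms estimates the low-rank structure explicitly.

A second line of work studies gradient-based meta-learning in two-layer linear networks. Saunshi et al. [7] separated two layers from one for a one-dimensional representation, with infinitely many samples per task. Collins et al. [8] analyzed MAML and ANIL with diverse tasks, width equal to $r$, and an initialization correlated with the truth. Yüksel et al. [9] allowed larger widths, in the limit of infinitely many i.i.d. tasks with isotropic coefficients. Ding et al. [10] gave a near-optimal first-order method for joint multi-task training, and Peng and Risteski [11] used projected gradients for continual learning. These methods treat each task as a labeled episode or give it its own output layer, and their representation is fixed.

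The ingredients of our algorithm are known. Weight decay with added noise is the *shrink and perturb* heuristic [12, 13], and weights that decay at two speeds go back to [14]. Our main potential is adapted from matrix multiplicative weights [15], with the perturbation playing the role of fixed share [16]. For commuting parameterizations, gradient descent imitates multiplicative weights [17]. This correspondence fails in general. For example, Oja's method with a fixed step size fails in adversarial online PCA, and Buzaglo et al. [18] repair it by randomizing the step size. Our analysis handles noncommuting updates with one fixed step size.

**Contribution.** We prove a tracking bound for online gradient descent on both layers, started from random weights (Theorem 1). It holds for every bounded task sequence and every rank simultaneously, and it allows the low-rank structure to be approximate. It yields the regret bound in the abstract (Theorem 2), which we complement with lower bounds (Proposition 1). For $m=1$ and $N\le d$, the network attains, on sequential and adversarial tasks, the rate obtained in [2] for concurrent ones. To our knowledge, this is the first regret bound showing that such an update learns and tracks a shared representation.

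We work with finitely many actions, as in [2] and in the LastFM and WCST experiments of [1]. For the ellipsoidal action set of the theory in [1], we obtain only a suboptimal rate.

**Organization.** Section 2 gives the model and the lower bounds. Section 3 presents the algorithm and its tracking bound, and Section 4 bounds its regret. Section 5 contains examples and Section 6 concludes. The lemmas and the lower bounds are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The letter $C$ denotes constants that depend only on the number $K_0$ in Assumption 1. The notation $\tilde O$ hides powers of $\log(dSN)$.

## 2 Problem Setup

There are $T=SN$ rounds, with $d,T\ge2$. At round $t$ the agent sees two actions $x_{t,1},x_{t,2}\in\mathbb R^d$, plays one of them, $x_t$, and receives

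$$y_t=x_t^\top\theta_{q(t)}+\eta_t,\qquad q(t)=\lceil t/N\rceil .$$

The coefficients satisfy $\|\theta_s\|\le\theta_{\max}\le1$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{j}x_{t,j}^\top\theta_{q(t)}-x_t^\top\theta_{q(t)}\Big).$$

The tasks form $m$ consecutive environments of fixed, unknown lengths. Environment $i$ has a representation $B_i\in\mathbb R^{d\times r}$ with orthonormal columns, and we put $P_i=B_iB_i^\top$. The *misfit* of a task $s$ in environment $i$ is $\delta_s=\|(I-P_i)\theta_s\|$. The representations are *exact* if all misfits vanish.

Each $B_i$ may be chosen when its environment starts, and each $\theta_s$ when its task starts, as functions of the whole past and of the agent's weights. We write $\mathcal F_t$ for everything determined before the actions of round $t$ are drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1 (Isotropic actions).** Given $\mathcal F_t$, the two actions are independent draws from a distribution that is symmetric about the origin, has identity covariance, and satisfies $\mathbb E(v^\top x)^8\le K_0$ for all unit $v$. Given also the actions and the agent's choice, $\eta_t$ is zero-mean and 1-sub-Gaussian.

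**Limits of Any Strategy, and of Shallow Strategies.** The following proposition sets the benchmark. For $m=1$, the rate in part (a) is that of [2].

**Proposition 1 (Lower bounds).** *Let the actions and the noise be standard Gaussian. Each bound below holds for some task sequence with exact representations and tasks of equal norm.*

*(a) If $mr\le S$, every algorithm has $\mathbb E[R_T]=\Omega(\min\{T,\ S\sqrt{rN}+\sqrt{mrdSN}\})$.*

*(b) An algorithm that is restarted at each task has $\mathbb E[R_T]=\Omega(\min\{T,S\sqrt{dN}\})$, already for $m=r=1$.*

*(c) The bound in (b) also holds, for $m=1$ and $r=2$, for the greedy one-layer learner*

$$\hat\theta_{t+1}=(1-\mu_t)\hat\theta_t-\gamma_t(x_t^\top\hat\theta_t-y_t)x_t+\sigma_t\xi_t,\qquad\xi_t\sim\mathcal N(0,I),$$

*where $\mu_t,\gamma_t,\sigma_t$ are arbitrary functions of $t$ and $\|\hat\theta_t\|$.*

When $N\le d$, the learners in (b) and (c) therefore have linear regret.

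## 3 Representation Learning by Gradient Descent

### 3.1 The Fast–Slow Q-Learning Algorithm

The agent estimates the value of an action $x$ by $x^\top Wa$. The hidden layer is $W\in\mathbb R^{d\times k}$ and the output layer is $a\in\mathbb R^k$. The width exceeds $d$, so the architecture imposes no low-rank structure.

> **Algorithm 1: Fast–Slow Q-Learning (FSQ)**
>
> **Input:** $k,\gamma,\lambda,\mu,\sigma$. **Initialize:** $W_1,a_1$ with independent $\mathcal N(0,\sigma^2)$ entries.
>
> **for** $t=1,\dots,T$ **do**
> 1. Set $\hat\theta_t=W_ta_t$. Play the action maximizing $x^\top\hat\theta_t$, breaking ties uniformly at random.
> 2. Set $g_t=\kappa_t(x_t^\top\hat\theta_t-y_t)x_t$, where $\kappa_t=\min\{1,2/\|\hat\theta_t\|\}$.
> 3. Set $W_{t+1}=(1-\mu)W_t-\gamma g_ta_t^\top$ and $a_{t+1}=(1-\mu-\lambda)a_t-\gamma W_t^\top g_t$.
> 4. Add independent $\mathcal N(0,\sigma^2)$ noise to every entry of $W_{t+1}$ and $a_{t+1}$.

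Step 3 is a gradient step on the squared prediction error, with weight decay. The safeguard $\kappa_t$ equals one unless the estimate has norm above two. For a sufficiently large constant $C_0$, we set $L=C_0\log(dT)$ and

$$k\ge Ld,\quad\gamma=\frac1{\sqrt{N(d+N)}},\quad\lambda=\frac LN,\quad\mu=\max\Big\{L\gamma^2,\frac mT\Big\},\quad\sigma^2=\frac1{k(dT)^4}.\tag{1}$$

Our bounds are expressed through $\Gamma=r\big(S+m(d+N)\big)$. For $N\le d$, this is the number of parameters of the task sequence, up to a constant.

**Theorem 1 (Tracking error of FSQ).** *Under Assumption 1, FSQ with the parameters in Eq. (1) satisfies*

$$\sum_{t=1}^T\mathbb E\min\{1,\|\hat\theta_t-\theta_{q(t)}\|^2\}\le C\Big(L^3\Gamma+L^2\theta_{\max}\sqrt{\Gamma T}+LN\sum_{s=1}^S\mathbb E\delta_s^2\Big).$$

**Remark 1 (What the agent knows).** The parameters do not involve $r$ or $\theta_{\max}$, so the theorem holds for all ranks at once. An upper bound on $m$ can be used in place of $m$, in Eq. (1) and in $\Gamma$. If environments contain at least $d+N$ tasks on average, then $\mu$ does not depend on $m$ at all. The update is the same in every round. The proof also covers fixed, unknown task lengths of at least $N$: split the tasks into pieces with lengths in $[N,2N)$ and put $S=T/N$. Only constants change.

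**Remark 2 (Mechanism).** Gradient flow conserves $W^\top W-aa^\top$ [19]. The fast decay of $a$ breaks this law, adding about $2\lambda aa^\top$ per round. Informally, what the output layer forgets is deposited in the hidden layer. The matrix $WW^\top$ then grows along directions that recent tasks have used, and it acts as a preconditioner for the next task. The slow decay removes obsolete directions, and the perturbation keeps every direction available.

### 3.2 Analysis of Theorem 1

If $N<L^2$, then $L^3\Gamma\ge T$ and there is nothing to prove. Assume $N\ge L^2$. Put $n=d+1$, $\rho=\max\{\theta_{\max},1/T\}$ and $\beta=\sigma^2nk$. Eq. (1) gives

$$\lambda\le\frac1L,\qquad\max\{\gamma,\ \mu,\ \gamma^2d\}\le\frac1N=\frac\lambda L,\qquad\gamma^2\le\frac\mu L,\qquad m\le\mu T,\qquad\beta\le\mu\rho.\tag{2}$$

No constant $C$ below depends on $C_0$, so factors $C/L$ and $C/C_0$ can be made small.

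Negating both actions preserves their joint law and exchanges the chosen and rejected actions. The two therefore have the same second moment, and $\mathbb E_t[x_tx_t^\top]=I$. Consequently, for all unit $v$,

$$e_t:=\mathbb E_tg_t=\kappa_t(\hat\theta_t-\theta_{q(t)}),\qquad\|e_t\|\le3,\qquad\mathbb E_t(v^\top g_t)^4\le C.\tag{3}$$

The proof uses the actions and rewards only through Eq. (3). If $\kappa_t<1$, then $\|e_t\|\ge1$. Hence it suffices to bound

$$\mathcal E=\sum_{t=1}^T\mathbb E\|e_t\|^2 .$$

We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$, and let $o$ be the last coordinate vector. Define

$$Z_t=\begin{pmatrix}W_t\\a_t^\top\end{pmatrix},\quad M_t=Z_tZ_t^\top,\quad\Lambda=\mu I+\lambda oo^\top,\quad X_t=-\Lambda-\gamma(g_to^\top+og_t^\top).$$

Then $Z_{t+1}=(I+X_t)Z_t+\sigma\Xi_t$, where $\Xi_t$ is a standard Gaussian matrix. We have

$$X_t^2\preceq2\Lambda^2+2\gamma^2(g_tg_t^\top+\|g_t\|^2oo^\top),\qquad\|X_t\|^2\le C(1+\gamma^2\|g_t\|^2).$$

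Eq. (3) and Cauchy–Schwarz give $\mathbb E_t[g_tg_t^\top]\preceq CI$ and $\mathbb E_t[\|g_t\|^2g_tg_t^\top]\preceq CdI$. Therefore, by Eq. (2),

$$\mathbb E_t[X_t^2+X_t^4]\preceq C\Lambda^2+C\gamma^2(I+d\,oo^\top)\preceq\frac CL\Lambda.\tag{4}$$

Finally, put

$$D_t=\operatorname{tr}(\Lambda M_t)=\mu\|W_t\|_F^2+(\mu+\lambda)\|a_t\|^2,$$

$$\Gamma'=\frac{r\lambda\mu T}{\gamma^2}\le L^2\Gamma,\qquad\mathcal Q=\rho\sqrt{\Gamma'T}+N\sum_s\mathbb E\delta_s^2.$$

We write $P$ for the projection $P_i$ of the current environment. The proof rests on four lemmas, proved in Appendices A–D.

**Lemma 1 (Size of the weights).** *For all $t\le T+1$, $\ \mathbb E\|M_t\|_F^2\le C\rho^2\lambda/\mu$.*

**Lemma 2 (Error outside the representation).**

$$\frac1\gamma\sum_t(\mathbb ED_t+\beta)+\sum_t\mathbb E\|(I-P)e_t\|^2\le C\mathcal Q.$$

**Lemma 3 (Variation of the error within a task).** *There are vectors $\bar e_s$ of norm at most one, each determined at the start of task $s$, such that $\sum_t\mathbb E\|e_t-\bar e_{q(t)}\|^2\le C\mathcal Q$.*

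Lemmas 2 and 3 leave one possibility: a large error that lies inside the representation and persists through each task. A network stuck near zero weights has such an error. The last lemma excludes it, by showing that it would make the weights grow exponentially.

**Lemma 4 (Persistent errors are learned).** *Let $u_t$ be $\mathcal F_t$-measurable, with $Pu_t=u_t$ and $\|u_t\|\le1$. Suppose $u_0=0$, and $u_t=0$ in the last round of each environment. Then*

$$\mathcal E\le C\log(dT)\Big[\Gamma'+\sum_t\mathbb E\big(\|e_t-u_t\|^2+\lambda^{-2}\|u_t-u_{t-1}\|^2\big)\Big].$$

**Proof of Theorem 1.** For $t=(s-1)N+j$ with $1\le j\le N$, take $u_t=\omega_jP\bar e_s$, where $\omega_j=\min\{1,\lambda j,\lambda(N-j)\}$. Then $\omega_0=\omega_N=0$, and

$$\sum_{j=1}^N\big[(1-\omega_j)^2+\lambda^{-2}(\omega_j-\omega_{j-1})^2\big]\le\frac C\lambda=\frac{CN}L.$$

Moreover,

$$e_t-u_t=(I-P)e_t+P(e_t-\bar e_s)+(1-\omega_j)P\bar e_s .$$

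By Lemmas 2 and 3, the sum in Lemma 4 is at most $C\mathcal Q+(C/L)N\sum_s\mathbb E\|\bar e_s\|^2$. By Lemma 3 again, $N\sum_s\mathbb E\|\bar e_s\|^2\le2\mathcal E+C\mathcal Q$. Hence

$$\mathcal E\le C\log(dT)(\Gamma'+\mathcal Q)+\frac C{C_0}\mathcal E.$$

Since $\mathcal E\le9T$ is finite, the last term can be absorbed. The theorem follows from $\Gamma'\le L^2\Gamma$ and $\rho\sqrt{\Gamma T}\le\theta_{\max}\sqrt{\Gamma T}+\Gamma$. ∎

## 4 The Main Result: Regret of FSQ

### 4.1 Upper Bound

**Theorem 2 (Upper bound of FSQ).** *Let Assumption 1 hold with standard Gaussian actions. Suppose that the representations are exact and that $\|\theta_s\|\ge\theta_{\min}>0$ for all $s$. Then FSQ with the parameters in Eq. (1) satisfies*

$$\mathbb E[R_T]\le C\,\frac{\theta_{\max}}{\theta_{\min}}\,L^2\Big(\underbrace{S\sqrt{rN}}_{(a)}+\underbrace{\sqrt{mr(d+N)SN}}_{(b)}\Big).$$

Term (a) is the minimax regret of an agent that is told every representation and every change time. Term (b) is the whole cost of finding the representations and replacing them.

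**Remark 3 (Performance comparison).** Let $\theta_{\max}/\theta_{\min}=O(1)$ and $mr\le S$.

- If $N=O(d+S/m)$, Theorem 2 and the trivial bound $O(T)$ match Proposition 1(a) up to $\log^2(dT)$.
- This optimality is in the worst case over the scale of the tasks, which FSQ does not know. We do not claim that the rate is optimal for tasks of unit norm.
- For tasks of constant norm, FSQ has regret $o(T)$ once $N\gg r$, $T\gg mrd$ and $S\gg mr$, up to logarithms. The proof of Proposition 1(a) shows that every algorithm needs the first two conditions. The third is mild, since any $r$ tasks share an $r$-dimensional representation.

**Remark 4 (More actions).** With any fixed number of Gaussian actions, $\Sigma_t=\mathbb E_t[x_tx_t^\top]$ differs from $I$ only by a known factor in the direction of $\hat\theta_t$. Replacing the last factor $x_t$ in $g_t$ by $\Sigma_t^{-1}x_t$ restores Eq. (3). Both theorems then hold, with constants depending on the number of actions.

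### 4.2 Analysis of Theorem 2

**Proof of Theorem 2.** The maximum of two independent standard normal variables has mean $1/\sqrt\pi$. Since $\hat\theta_t\ne0$ almost surely, $\mathbb E_tx_t=\hat\theta_t/(\sqrt\pi\|\hat\theta_t\|)$. With $\theta=\theta_{q(t)}$, the conditional regret of round $t$ is therefore

$$\frac{\|\theta\|}{2\sqrt\pi}\left\|\frac{\hat\theta_t}{\|\hat\theta_t\|}-\frac\theta{\|\theta\|}\right\|^2\le\frac2{\sqrt\pi}\min\Big\{\|\theta\|,\frac{\|\hat\theta_t-\theta\|^2}{\|\theta\|}\Big\}.$$

Using $\|\theta\|\le1$ and Theorem 1, we obtain

$$\mathbb E[R_T]\le C\min\Big\{\theta_{\max}T,\frac{L^3\Gamma}{\theta_{\min}}\Big\}+C\frac{\theta_{\max}}{\theta_{\min}}L^2\sqrt{\Gamma T}.$$

The minimum is at most the geometric mean of its two arguments, which is bounded by the last term. Finally, $\sqrt{\Gamma T}\le S\sqrt{rN}+\sqrt{mr(d+N)SN}$. ∎

## 5 Illustrative Examples

Both examples are consequences of Theorem 1. We report no simulations.

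**Card Sorting.** Consider a two-choice analogue of WCST. Cards are uniform on $\{\pm1\}^d$, so each has $d$ binary attributes. A rule rewards one value of one attribute, so $\theta_s$ is a signed coordinate vector. The rule changes every $N$ rounds, and each environment uses at most $r$ attributes.

Choosing a strictly worse card requires $|(x_{t,1}-x_{t,2})^\top(\hat\theta_t-\theta_{q(t)})|\ge2$. By Chebyshev's inequality, this has conditional probability at most $\|\hat\theta_t-\theta_{q(t)}\|^2/2$. The expected fraction of errors is therefore

$$\tilde O\Big(\sqrt{r/N}+\sqrt{mr(d+N)/T}\Big).$$

When environments are long, irrelevant attributes thus affect the error rate only through logarithms. This does not contradict the experiment in [1], which used a different network and training rule.

**The Unit Ball.** Let the action set be the unit ball, as in the model of [1]. Assume exact representations and $\theta_{\min}=\Omega(1)$, and let $h$ divide $N$. In every $h$th round, play $x/\sqrt d$ with $x$ uniform on $\{\pm1\}^d$, and update the network with the feature $x$. In the other rounds, play $\hat\theta/\|\hat\theta\|$ and make no update.

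The network sees the tasks $\theta_s/\sqrt d$ for $N/h$ rounds each. We tune it for that length, and Eq. (3) holds. By Theorem 1, the expected sum of $\min\{1,\|\sqrt d\,\hat\theta-\theta\|^2\}$ over the updates is at most

$$\min\big\{T/h,\ \tilde O(d\Gamma+\sqrt{d\Gamma T/h})\big\}=\tilde O(\sqrt{d\Gamma T/h}).$$

Each estimate is used for fewer than $h$ rounds, so the regret is $\tilde O(T/h+\sqrt{hd\Gamma T})$. For $S\ge m(d+N)$, the regret per round is $\tilde O(1/h+\sqrt{hdr/N})$, which can be made small once $N\gg dr$. The bounds of [4, 5] contain a term $Sd^2$ and need $N\gg d^2$. For long tasks, however, the explicit algorithms have the better rate.

## 6 Concluding Remarks

We have shown that a two-layer linear network, trained online with one step size and two decay rates, performs non-stationary representation learning. Its regret is minimax optimal up to logarithms in a regime that includes all tasks too short to be learned alone. In that case the hidden layer is necessary.

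Three limitations remain. The proof needs isotropic actions, and it does not cover nonlinear activations. When $N\gg d+S/m$, the factor $d+N$ in term (b) also leaves a gap to the lower bound.

## Appendix

Throughout, we drop the index $t$ when it is clear. A tilde marks a quantity after Step 3 of the algorithm and before Step 4, so that $\tilde Z=(I+X)Z$.

### A. Proof of Lemma 1

Let $\theta$ be the current task, and let $j\in\{0,\dots,N-1\}$ be the number of its rounds already played. At time $T+1$ take $j=0$ and $\theta=\theta_S$. Define

$$\Phi_t=\|M_t\|_F^2-8\theta^\top\hat\theta_t+\frac jN\|\hat\theta_t-\theta\|^2.$$

Up to a constant, the first two terms form the balance-regularized loss used in low-rank recovery [20]. Since $\|\hat\theta\|^2\le\|M\|_F^2/2$,

$$\tfrac12\|M\|_F^2-C\rho^2\le\Phi\le3\|M\|_F^2+C\rho^2.\tag{5}$$

Put $K=WW^\top+\|a\|^2I$ and

$$\chi=\operatorname{tr}(\Lambda M^2)=\mu\|M\|_F^2+\lambda(\|\hat\theta\|^2+\|a\|^4).$$

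We split one round into four changes.

*Increasing $j$ by one.* This adds $\|\hat\theta-\theta\|^2/N\le(2/L)(\chi+\lambda\rho^2)$.

*The gradient step.* With $A=I+X$, we have $\|\tilde M\|_F^2=\operatorname{tr}\big((A^2M)^2\big)\le\operatorname{tr}(A^4M^2)$ and $A^4\preceq I+4X+8X^2+3X^4$. The first $d$ coordinates of $M^2o$ are $K\hat\theta$. Hence Eq. (4) gives

$$\mathbb E_t\|\tilde M\|_F^2\le\|M\|_F^2-(4-C/L)\chi-8\gamma e^\top K\hat\theta.\tag{6}$$

The new estimate $\tilde\theta=\tilde W\tilde a$ equals $\hat\theta-\gamma Kg-(2\mu+\lambda)\hat\theta+\zeta$, where

$$\zeta=\mu(\mu+\lambda)\hat\theta+\gamma\mu WW^\top g+\gamma(\mu+\lambda)\|a\|^2g+\gamma^2gg^\top\hat\theta.$$

Eqs. (2) and (3) give $\|\mathbb E_t\zeta\|\le(C/L)\sqrt{\lambda\chi}$ and

$$\mathbb E_t\|\tilde\theta-\hat\theta\|^2\le C\big[\gamma^2\|WW^\top\|_F^2+\gamma^2d\|a\|^4+(\lambda^2+\gamma^4d)\|\hat\theta\|^2\big]\le\frac CL\chi.$$

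It follows that

$$-8\theta^\top\mathbb E_t(\tilde\theta-\hat\theta)\le8\gamma e^\top K\theta+C\rho\sqrt{\lambda\chi},$$

$$\mathbb E_t\|\tilde\theta-\theta\|^2-\|\hat\theta-\theta\|^2\le-2\gamma e^\top K(\hat\theta-\theta)+\frac CL\chi+C\rho\sqrt{\lambda\chi}.$$

Combine these with Eq. (6). The terms containing $K$ add up to a negative multiple of $e^\top K(\hat\theta-\theta)$, which is nonnegative by Eq. (3). The expected change in $\Phi$ is thus at most $-3\chi+C\rho\sqrt{\lambda\chi}$.

*The perturbation.* We have $M_{t+1}=\tilde M+Y$, with $Y=\sigma(\tilde Z\Xi^\top+\Xi\tilde Z^\top)+\sigma^2\Xi\Xi^\top$. Given $\tilde Z$,

$$\mathbb EY=(\beta/n)I,\qquad\mathbb E\|Y\|_F^2\le8(\beta/k)\operatorname{tr}\tilde M+6\beta^2.$$

In particular, the perturbation of the estimate has mean zero. So $\Phi$ increases in expectation by at most $C\beta(\|\tilde M\|_F+\beta)$. Since $\mathbb E_t\|\tilde M\|_F\le C\|M\|_F$ and $\beta\le\mu\rho$, this is at most $C\rho\sqrt{\lambda\chi}+C\lambda\rho^2$ on average.

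*A change of task.* When $j$ reaches $N$, it is reset to zero and $\theta$ is replaced by some $\theta'$. This adds

$$8(\theta-\theta')^\top\hat\theta-\|\hat\theta-\theta\|^2\le16\rho\|\hat\theta\|-\tfrac12\|\hat\theta\|^2+\rho^2\le C\rho^2.$$

The first three changes total at most $-\chi+C\lambda\rho^2$. With $\chi\ge\mu\|M\|_F^2$ and Eq. (5), we get

$$\mathbb E\Phi_{t+1}\le(1-\mu/3)\mathbb E\Phi_t+C\lambda\rho^2+C\rho^2\mathbf 1\{N\text{ divides }t\}.$$

Also $\mathbb E\Phi_1\le C\rho^2$. Since $\mu N\le1$, iterating gives $\mathbb E\Phi_t\le C\rho^2\big(\lambda/\mu+1/(\mu N)\big)\le C\rho^2\lambda/\mu$. Eq. (5) completes the proof. ∎

### B. Proof of Lemma 2

Consider the potential $\operatorname{tr}((I-2P)M_t)$. With $P$ held fixed, Eq. (4) bounds its conditional expected increment by

$$2\operatorname{tr}\big((I-2P)\mathbb E_t[X]M\big)+\frac CLD_t+\beta\le-D_t+4\mu\operatorname{tr}(PM)-4\gamma\hat\theta^\top(I-P)e+\beta.$$

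Since $\hat\theta=e/\kappa+\theta_s$ and $\kappa\le1$,

$$\hat\theta^\top(I-P)e\ge\tfrac12\|(I-P)e\|^2-\tfrac12\delta_s^2.$$

When $P_i$ is replaced by $P_{i+1}$, the potential increases by at most $2\operatorname{tr}(P_iM)$. Its initial mean is at most $\beta$, and its final value is at least $-2\operatorname{tr}(P_mM_{T+1})$. By Lemma 1,

$$\mathbb E\operatorname{tr}(P_iM_t)\le\sqrt r\,\mathbb E\|M_t\|_F\le C\rho\sqrt{r\lambda/\mu}.$$

Summing over all rounds, and using $m\le\mu T$ and $\beta\le\mu\rho$, we obtain

$$\sum_t(\mathbb ED_t+\beta)+2\gamma\sum_t\mathbb E\|(I-P)e_t\|^2\le C\rho T\sqrt{r\lambda\mu}+2\gamma N\sum_s\mathbb E\delta_s^2\le C\gamma\mathcal Q.\qquad∎$$

### C. Proof of Lemma 3

Let task $s$ occupy the rounds $t_0\le t<t_1$, and put $J_s=\sum_{t=t_0}^{t_1-1}(\mathbb ED_t+\beta)$. We compare the network with a ridge solution on the hidden layer $\bar W=W_{t_0}$:

$$\bar a=\arg\min_a\Big\{\|\bar Wa-\theta_s\|^2+\frac{\lambda+\mu}\gamma\|a\|^2\Big\},\qquad\bar e=\bar e_s=\bar W\bar a-\theta_s.$$

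Comparison with $a=0$ gives $\|\bar e\|\le1$, and stationarity gives $\gamma\bar W^\top\bar e=-(\lambda+\mu)\bar a$. Put $V_t=W_t-\bar W$ and $b_t=a_t-\bar a$ for $t_0\le t\le t_1$.

An increment of $W$ has conditional mean $-\mu W-\gamma ea^\top$, whose squared norm is at most $CD_t/N$ by Eq. (2). Its conditional variance is at most $D_t+\beta$ by Eq. (4). Cauchy–Schwarz for the means and orthogonality of martingale differences give

$$\mathbb E\|V_t\|_F^2\le CJ_s,\qquad t_0\le t\le t_1.\tag{7}$$

Let $\bar Z$ be the matrix with blocks $\bar W$ and $\bar a^\top$. Using stationarity and $\hat\theta-\bar W\bar a=\bar Wb+Va$, we find

$$\begin{aligned}-\langle Z-\bar Z,\mathbb E_t[X]Z\rangle&=\mu\langle V,W\rangle+\gamma e^\top Va+(\lambda+\mu)b^\top a+\gamma e^\top Wb\\&=\mu\langle V,W\rangle+(\lambda+\mu)\|b\|^2+\gamma(e-\bar e)^\top(\hat\theta-\bar W\bar a)+\gamma\bar e^\top Va+\gamma e^\top Vb.\end{aligned}$$

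Since $\hat\theta-\bar W\bar a=e/\kappa-\bar e$,

$$(e-\bar e)^\top(\hat\theta-\bar W\bar a)=\|e-\bar e\|^2+(\kappa^{-1}-1)(e-\bar e)^\top e\ge\|e-\bar e\|^2.$$

The inequality holds because $\kappa<1$ implies $\|e\|\ge1\ge\|\bar e\|$. By Young's inequality and Eq. (2), twice the sum of the absolute values of the three terms containing $V$ is at most $\lambda\|b\|^2+D_t+C\|V\|_F^2/N$. Together with Eq. (4), this gives

$$\mathbb E_t\|Z_{t+1}-\bar Z\|_F^2\le\|Z_t-\bar Z\|_F^2-2\gamma\|e_t-\bar e\|^2-\lambda\|b_t\|^2+\frac CN\|V_t\|_F^2+2D_t+\beta.$$

Sum from any round $t'$ of the task and use Eq. (7):

$$\mathbb E\|b_{t_1}\|^2+\sum_{t=t'}^{t_1-1}\mathbb E\big(2\gamma\|e_t-\bar e\|^2+\lambda\|b_t\|^2\big)\le\mathbb E\|b_{t'}\|^2+CJ_s.\tag{8}$$

Let $A_s=\frac1N\sum_{t=t_0}^{t_1-1}\mathbb E\|b_t\|^2$. Averaging Eq. (8) over $t'$ gives $\mathbb E\|b_{t_1}\|^2\le A_s+CJ_s$. Averaging $\|\bar a\|^2\le2\|b_t\|^2+2\|a_t\|^2$ over the task gives $\mathbb E\|\bar a\|^2\le2A_s+2J_s/L$. Therefore

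$$\mathbb E\|\bar a\|^2+\mathbb E\|a_{t_1}\|^2\le C(A_s+J_s).$$

The same bound for task $s-1$ controls $\mathbb E\|a_{t_0}\|^2$, with $A_0=0$ and $J_0=\beta$. Taking $t'=t_0$ in Eq. (8) and using $\lambda N=L$, we get

$$2\gamma\sum_{t=t_0}^{t_1-1}\mathbb E\|e_t-\bar e_s\|^2+LA_s\le C(A_{s-1}+A_s+J_{s-1}+J_s).$$

Sum over $s$. The terms $A_s$ on the right are absorbed because $L$ is large, and $\sum_sJ_s\le C\gamma\mathcal Q$ by Lemma 2. ∎

### D. Proof of Lemma 4

Put $c_0=(dT)^{-4}/12$, $c_1=(dT)^2$ and $\ell=\log(c_1/c_0)\le9L/C_0$. For $c>0$, let $F_c=M(M+cI)^{-1}$ with $M=ZZ^\top$. For an orthogonal projection $\Pi$ of rank $r$, define

$$\Psi(Z,\Pi)=\int_{c_0}^{c_1}\operatorname{tr}(\Pi F_c)\,\frac{dc}c\in[0,r\ell].$$

This is a shifted and truncated form of $\operatorname{tr}(\Pi\log M)$. Fix an environment, put $\alpha=\gamma/\lambda\le1/L$, and define

$$\nu_t=\frac{o+\alpha u_t}{\|o+\alpha u_t\|},\qquad\Pi_t=P+oo^\top-\nu_t\nu_t^\top.$$

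Then $\Pi_t$ is the rank-$r$ projection onto the complement of $\nu_t$ in the range of $P+oo^\top$. We bound the expectation of $\Psi(Z_{t+1},\Pi_t)-\Psi(Z_t,\Pi_{t-1})$ from below.

In Steps 1 and 2 we fix $c$ and abbreviate $F=F_c$, $R=I-F$, $\Pi=\Pi_t$, $h=\|\Pi F\nu_t\|$ and $w=\|e_t-u_t\|$.

**Step 1: the gradient step.** For every vector $y$,

$$y^\top Ry=\min_p\{\|y-Zp\|^2+c\|p\|^2\},$$

and the minimizer satisfies $Zp=Fy$. Using the same $p$ for $\tilde Z=(I+X)Z$ gives $y^\top\tilde Ry\le y^\top Ry-2y^\top RXFy+\|XFy\|^2$. That is,

$$\tilde F-F\succeq RXF+FXR-FX^2F.\tag{9}$$

Completing a square, we write

$$\mathbb E_tX=-\mu I+\lambda\alpha^2ee^\top-\lambda zz^\top,\qquad z=o+\alpha e.$$

We take the trace of Eq. (9) against $\Pi$. The term $-\mu I$ contributes at least $-\mu r/2$, because $RF\preceq I/4$. A term $yy^\top$ contributes $2\langle\Pi Ry,\Pi Fy\rangle$.

For $y=e$, the vectors $(I-\Pi)Re$ and $(I-\Pi)Fe$ sum to $(I-\Pi)e$, so their inner product is at most $\|(I-\Pi)e\|^2/4$. Moreover,

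$$\|(I-\Pi)e\|^2=\|(I-P)e\|^2+(\nu_t^\top e)^2\le w^2+\alpha^2\|e\|^2.$$

Therefore

$$2\langle\Pi Re,\Pi Fe\rangle\ge2e^\top RFe-\tfrac12w^2-\tfrac12\alpha^2\|e\|^2.$$

For $y=z$, note that $z=\|o+\alpha u_t\|\nu_t+\alpha(e-u_t)$. Hence $\|\Pi z\|\le\alpha w$ and $\|\Pi Fz\|\ge h-\alpha w$, and

$$-2\langle\Pi Rz,\Pi Fz\rangle=2\|\Pi Fz\|^2-2\langle\Pi z,\Pi Fz\rangle\ge\|\Pi Fz\|^2-\|\Pi z\|^2\ge\tfrac12h^2-2\alpha^2w^2.$$

For the second-order term, use Eq. (4) and $o=\|o+\alpha u_t\|\nu_t-\alpha u_t$:

$$\mathbb E_t\operatorname{tr}(\Pi FX^2F)\le\frac CL\big(\mu r+\lambda\|\Pi Fo\|^2\big)\le\frac CL\big(\mu r+\lambda h^2+\lambda\alpha^2(\|e\|^2+w^2)\big).$$

Adding these contributions gives

$$\mathbb E_t\operatorname{tr}\big(\Pi(\tilde F-F)\big)\ge\lambda\alpha^2\Big(2e^\top RFe-\frac CL\|e\|^2-Cw^2\Big)+\frac\lambda4h^2-\mu r.\tag{10}$$

**Step 2: moving the projection.** Write $\nu_{t-1}=(\nu_t^\top\nu_{t-1})\nu_t+v$, where $v=\Pi_t\nu_{t-1}$. Since $\Pi_t(o+\alpha u_t)=0$, we have $\|v\|\le\alpha\|u_t-u_{t-1}\|$. Using $0\preceq F\preceq I$,

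$$\begin{aligned}\operatorname{tr}\big((\Pi_t-\Pi_{t-1})F\big)&=\nu_{t-1}^\top F\nu_{t-1}-\nu_t^\top F\nu_t\ge-\|v\|^2-2\|v\|h\\&\ge-\frac\lambda4h^2-\frac{5\alpha^2}\lambda\|u_t-u_{t-1}\|^2.\end{aligned}\tag{11}$$

The terms in $h^2$ cancel between Eqs. (10) and (11).

**Step 3: the perturbation.** Let $G=(M+cI)^{-1}$, so that $F_c/c=I/c-G$. Let $\Delta$ be the Laplacian in $Z$. For a standard Gaussian matrix $\Xi$ and $Y=Z\Xi^\top+\Xi Z^\top$,

$$\mathbb E[\Xi\Xi^\top]=kI,\qquad\mathbb E[YGY]=\operatorname{tr}(GM)I+\operatorname{tr}(G)M+2GM.$$

The second-order term of $G$ in the direction $\Xi$ is $-G\Xi\Xi^\top G+GYGYG$. Using $GM\preceq I$ and $\operatorname{tr}G\le n/c$, we get

$$\tfrac12\Delta(F_c/c)=G^2\big[(k-\operatorname{tr}(GM))I-2GM-\operatorname{tr}(G)M\big]\succeq(k-n-2)G^2-\frac ncG.$$

Integrate the right side over $c\in[c_0,c_1]$. On an eigenvector of $M$ with eigenvalue $p$, the result is at least

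$$\frac1{p+c_0}\Big[(k-n-2)\frac{c_1-c_0}{p+c_1}-n\ell\Big].$$

Since $k-n-2\ge4n\ell$, this is nonnegative for $p\le c_1$. For $p>c_1$ it is at least $-n\ell/c_1$. Thus $\frac12\Delta\Psi\ge-rn\ell/c_1$ everywhere. The function $\Psi$ has bounded derivatives, so the heat equation gives

$$\mathbb E_\Xi\Psi(\tilde Z+\sigma\Xi,\Pi)-\Psi(\tilde Z,\Pi)\ge-\sigma^2rn\ell/c_1\ge-\mu r\ell.\tag{12}$$

**Step 4: summation.** We have $\int_{c_0}^{c_1}(I-F_c)F_c\,dc/c=F_{c_0}-F_{c_1}$. This is at least $I/2$ on the event

$$3c_0I\preceq M_t\preceq(c_1/3)I.$$

We show that the event fails with probability at most $C/T$. For the upper bound, apply Markov's inequality, Lemma 1, and $\lambda/\mu\le d+N$.

For the lower bound, write $Z_t=\tilde Z+\sigma\Xi$, with $\tilde Z=0$ if $t=1$. Restricting to $k-n$ orthonormal vectors in the kernel of $\tilde Z$ shows that $M_t\succeq\sigma^2HH^\top$, where $H$ is an $n\times(k-n)$ standard Gaussian matrix. Its smallest singular value is below $\sqrt{k-n}-\sqrt n-x$ with probability at most $e^{-x^2/2}$ [21, Theorem II.13]. Taking $x=\sqrt k/4$ gives $M_t\succeq(\sigma^2k/4)I=3c_0I$, except with probability $e^{-k/32}\le1/T$.

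Now integrate Eqs. (10) and (11) against $dc/c$ and add Eq. (12). Since $C\ell/L\le1/2$ and $\|e_t\|\le3$,

$$\begin{aligned}&\mathbb E\big[\Psi(Z_{t+1},\Pi_t)-\Psi(Z_t,\Pi_{t-1})\big]\\&\qquad\ge\frac{\gamma^2}\lambda\,\mathbb E\Big[\tfrac12\|e_t\|^2-\frac CT-C\ell\big(\|e_t-u_t\|^2+\lambda^{-2}\|u_t-u_{t-1}\|^2\big)\Big]-2\mu r\ell.\end{aligned}$$

In the first round of an environment $u_{t-1}=0$, so we may take $\Pi_{t-1}=P$ there. The left side then telescopes over each environment to at most $r\ell$. Sum over the $m\le\mu T$ environments and multiply by $\lambda/\gamma^2$ to obtain the lemma. ∎

### E. Proof of Proposition 1

We use a standard hypercube prior. Let $v_1,\dots,v_p$ be orthonormal, let $N'\ge1$, and put

$$\theta=\varepsilon\sum_{j=1}^p\varsigma_jv_j,\qquad\varepsilon^2=\min\Big\{\frac1p,\frac1{8N'}\Big\},$$

with independent uniform signs $\varsigma_j$. We claim that an agent whose information on $\theta$ comes from at most $N'$ rounds has expected regret $\Omega(\min\{1,\sqrt{p/N'}\})$ in the next round.

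Reveal noisy rewards of both actions in those rounds. The data $\mathcal D$ then consist of at most $2N'$ independent regression samples. Given the features and the other signs, $\varsigma_j$ is observed through a Gaussian channel with signal-to-noise ratio $b=\varepsilon^2\sum_x(v_j^\top x)^2$, and $\mathbb Eb\le1/4$. With $\xi$ standard normal, the posterior mean $\hat\varsigma_j$ satisfies

$$\mathbb E\hat\varsigma_j^2=\mathbb E[\varsigma_j\hat\varsigma_j]=\mathbb E\tanh(b+\sqrt b\,\xi)\le\mathbb Eb\le\tfrac14,$$

because $\tanh$ is odd and 1-Lipschitz. Jensen's inequality gives $\mathbb E\|\mathbb E[\theta\mid\mathcal D]\|\le\varepsilon\sqrt p/2$. The agent's expected reward is thus at most $\varepsilon\sqrt p/(2\sqrt\pi)$, while the optimal one is $\varepsilon\sqrt p/\sqrt\pi$. This proves the claim.

(a) Draw the tasks independently in a fixed subspace, with $p=r$ and $N'=N$. This gives $\Omega(\min\{T,S\sqrt{rN}\})$. Alternatively, split the tasks into $mr$ runs of at most $2S/(mr)$ identical tasks. Draw one coefficient per run, with $p=d$ and $N'=2T/(mr)$, and let each $r$ consecutive runs form an environment. This gives $\Omega(\min\{T,\sqrt{mrdT}\})$. Take the larger of the two bounds.

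(b) With $p=d$ and $N'=N$, some $\theta$ causes regret $\Omega(\min\{N,\sqrt{dN}\})$ in a single task. Repeat that task $S$ times.

(c) Fix a plane, and take $p=d-1$ and $N'=N$. At the start of each task, choose $\theta_s$ in the plane, orthogonal to the current $\hat\theta$, with norm $\varepsilon\sqrt p$. The law of the learner's run is equivariant under orthogonal maps that fix $\hat\theta$. Its conditional regret on the task is therefore the same for every coefficient of that norm orthogonal to $\hat\theta$. It equals the average over a hypercube in that orthogonal complement, which is $\Omega(\min\{N,\sqrt{dN}\})$ by the claim. Sum over the tasks. ∎
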